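# The Least Number of Variables for Benson Duality in Smooth Coercive Vector Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Sach, Kim, Tuan and Lee proved that a Benson proper solution of a vector variational inequality yields a solution of its conjugate dual, under a hypothesis on the biconjugate map. We show how restrictive this hypothesis is for problems with $n$ variables, $p\ge2$ objectives, linear multipliers and a closed convex pointed solid cone. For quadratic maps with a strictly convex positive scalarization, we prove a dichotomy. If every nonzero functional on the boundary of the dual cone gives a Hessian with at least $p-1$ negative eigenvalues, then every primal solution yields a dual one; otherwise the dual has no solution at all. For maps with locally Lipschitz derivative and a strictly positive scalarization growing at least linearly, we characterize the least $n=N(p)$ for which all primal solutions can yield dual ones. It is independent of the cone, and $N(p)=2p+\Theta(\sqrt p)$. Moreover, $N(p)\ge 2p-2$, with equality exactly for $p=2,3,5,9$.

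**Keywords** Vector variational inequalities · Duality · Benson proper efficiency · Biconjugate maps · Quadratic maps · Radon–Hurwitz numbers

## 1 Introduction

Mosco [1] used Fenchel conjugation to attach a dual problem to a variational inequality. Vector versions were proposed in [2, 3], using conjugate maps of the kind introduced by Tanino and Sawaragi [4]. Sach, Kim, Tuan and Lee [5] found counterexamples to these vector results and introduced two new duals. For the first, based on efficiency or weak efficiency, every primal solution yields a dual solution, whatever the data [5, Theorem 2.2(i)]. For the second, based on the proper efficiency of Benson [6], the same conclusion is reached under the hypothesis $y_0\in F_{\rm B}^{**}(x_0)$ [5, Theorem 3.1(i)], an analogue of which appears in [7]. No criterion for this hypothesis in terms of the data is given in [5], and we know of none in later work. Biconjugation theorems for other conjugates [8, 9] might suggest that convexity is enough.

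We show that the hypothesis instead forces nonconvexity, and in so many directions that it bounds the number of variables from below. We work with maps from $\mathbb R^n$ to $\mathbb R^p$, $p\ge2$, with all linear maps as multipliers and with a closed convex pointed solid cone. For single-valued convex maps and for maps with compact graph, the Benson dual has no solution as soon as the domain has two points (Proposition 2.1). Theorem 2.1 gives a second-order necessary condition for duality. Theorem 2.2 shows that it is also sufficient for quadratic maps with a strictly convex positive scalarization. These results lead to the exact dimension threshold for smooth coercive single-valued maps (Theorem 3.1), which is estimated in Theorem 3.2. For $2,3,4,5$ objectives, the least numbers of variables are $2,4,7,8$. Our results concern the solvability of the dual and the passage from primal to dual solutions, not the converse passage.

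Several tools have earlier sources. Dilating cones go back to Henig [10], and the study of a quadratic map through the indices of its scalarizations follows Agrachev [11]. Lemma 2.2 is an eigenvalue bound of the type obtained for two quadratic constraints in [12, 13]; its proof uses the classical parity argument for idempotents in real algebras (see [14]). Theorem 3.2 rests on [15, 16]. The auxiliary Lemma 3.2 belongs to the line of work [16–18] on spaces of matrices of large rank; in particular, Causin [18] uses the same K-theory ring for corank one.

## 2 Benson Duality for Convex, Smooth and Quadratic Maps

Let $X=\mathbb R^n$, $Y=\mathbb R^p$ and $\mathcal U=\mathcal L(X,Y)$, where $n\ge1$ and $p\ge2$. Let $C\subset Y$ be a closed convex pointed cone with nonempty interior, let $C_0=C\setminus\{0\}$, and fix $e\in\operatorname{int}C$. The set
$$\Sigma=\{\mu\in Y^*:\ \mu\ge0\text{ on }C,\ \mu(e)=1\}$$
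is compact, convex and of dimension $p-1$. Its relative interior $\Sigma^\circ$ consists of those members that are positive on $C_0$. Its relative boundary is denoted by $\partial\Sigma$. We write $\mu f$ for $\mu\circ f$, and $\operatorname{ind}$ for the number of negative eigenvalues of a real quadratic form.

For $A\subset Y$, put
$$\operatorname{BMax}A=\{a\in A:\operatorname{cl\,cone}[A-a-C]\cap C=\{0\}\},\qquad \operatorname{BMin}A=-\operatorname{BMax}(-A),$$
where $\operatorname{cone}A=\{ta:t\ge0,\ a\in A\}$. A *dilation* is a closed convex cone $D\ne Y$ with $C_0\subset\operatorname{int}D$.

**Lemma 2.1**

(i) *If $a\in A$ and $(A-a)\cap\operatorname{int}D=\emptyset$ for a dilation $D$, then $a\in\operatorname{BMax}A$. In particular, the maximizers (resp. minimizers) on $A$ of any $\lambda\in\Sigma^\circ$ belong to $\operatorname{BMax}A$ (resp. $\operatorname{BMin}A$).*

(ii) *If $A\supset\{y+sd:s>0\}$, then $d\in\operatorname{cl\,cone}[A-a-C]$ for every $a\in Y$.*

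(iii) *Let $\lambda\in\Sigma^\circ$ and $\mu\in\partial\Sigma$. A closed set containing $\ker(t\lambda+(1-t)\mu)$ for all $0<t<1$ meets $C_0$.*

*Proof* (i) Since $C+\operatorname{int}D\subset\operatorname{int}D$, the set $A-a-C$ lies in the closed cone $Y\setminus\operatorname{int}D$, which misses $C_0$. For the last assertion take $D=\{y:\lambda(y)\ge0\}$.

(ii) We have $(y+sd-a)/s\to d$ as $s\to\infty$.

(iii) Take $c\in C_0$ with $\mu(c)=0$. The set contains $c-t\lambda(c)e$, which tends to $c$ as $t\to0$. □

For $F:X\to2^Y$, define
$$Z(u)=\{y-u(x):(x,y)\in\operatorname{gr}F\},\qquad S(x)=\bigcup_{u\in\mathcal U}\,[u(x)+\operatorname{BMin}Z(u)].$$
In the notation of [5], these sets are $-A(u,F)$ and $A^*(x,F_{\rm B}^*)$. The Benson conjugate and biconjugate maps of $F$ are
$$F_{\rm B}^*(u)=-\operatorname{BMin}Z(u),\qquad F_{\rm B}^{**}(x)=\operatorname{BMax}S(x).$$
Given $G:X\to2^{\mathcal U}$, the problems of [5, Sect. 3] can be written as follows.

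Problem $({\rm P_B})$. Find $(x_0,y_0,u_0)$ with $y_0\in F(x_0)$, $u_0\in G(x_0)$ and $u_0(x_0)-y_0\in F^*_{\rm B}(u_0)$.

Problem $({\rm D_B})$. Find $(u_0,v_0,x_0)$ with $v_0\in F^*_{\rm B}(u_0)$, $u_0\in G(x_0)$ and $u_0(x_0)-v_0\in F^{**}_{\rm B}(x_0)$.

**Definition 2.1** The map $F$ has the *Benson duality property* if, for every $G$ and every solution $(x_0,y_0,u_0)$ of $({\rm P_B})$, the associated triplet $(u_0,u_0(x_0)-y_0,x_0)$ solves $({\rm D_B})$.

The associated triplet solves $({\rm D_B})$ if and only if
$$y_0\in F_{\rm B}^{**}(x_0).\tag{1}$$
This is hypothesis (37) of [5]. So the property says that the conclusion of [5, Theorem 3.1(i)] holds for $F$ unconditionally.

*Remark 2.1* We identify a single-valued map $f$ with $F=\{f\}$. Let $\tilde f(x)=f(x_0+x)-f(x_0)-u_0(x)$, where $u_0\in\mathcal U$. The sets attached to $\tilde f$ satisfy $\tilde Z(u)=Z(u+u_0)+(u+u_0)(x_0)-f(x_0)$. Hence $\tilde S(0)=S(x_0)-f(x_0)$.

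We first dispose of compact and convex data.

**Proposition 2.1** *Let $\operatorname{dom}F$ contain at least two points. Assume that $\operatorname{gr}F$ is compact, or that $F$ is single-valued and $C$-convex on the convex set $\operatorname{dom}F$. Then $F_{\rm B}^{**}(x_0)=\emptyset$ for all $x_0\in X$, so $({\rm D_B})$ has no solution for any $G$.*

*Proof* Fix $x_0$ and $\lambda\in\Sigma^\circ$. There is $a\in X^*$ such that $\lambda(y)-a(x)$ attains its minimum over $\operatorname{gr}F$ at a point $(x_1,y_1)$ with $x_1\ne x_0$. In the compact case, pick $x'\in\operatorname{dom}F\setminus\{x_0\}$ and make $a(x'-x_0)$ larger than the oscillation of $\lambda(y)$ on $\operatorname{gr}F$. In the convex case, take a subgradient of $\lambda F$ at a relative interior point $x_1\neq x_0$ of the domain.

By Lemma 2.1(i), $y_1+u(x_0-x_1)\in S(x_0)$ whenever $\lambda u=a$. These points fill a hyperplane parallel to $\ker\lambda$. By Lemma 2.1(ii), for each $y\in Y$ the set $\operatorname{cl\,cone}[S(x_0)-y-C]$ contains $\ker\lambda$. Since $\lambda\in\Sigma^\circ$ is arbitrary, this set meets $C_0$ by Lemma 2.1(iii). □

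In [5, Example 3.1], where the dual is solvable, the graph is bounded but not closed. We now turn to nonconvex maps defined on all of $X$.

**Definition 2.2** A point $x_0$ is a *regular point* of a continuous map $f:X\to Y$ if there are $u_0\in\mathcal U$, a homogeneous quadratic map $Q:X\to Y$, $\lambda\in\Sigma^\circ$ and $\alpha>0$ such that
$$f(x_0+x)=f(x_0)+u_0(x)+Q(x)+o(\|x\|^2)\quad\text{as }x\to0,\tag{2}$$
$$\lambda\big(f(x_0+x)-f(x_0)-u_0(x)\big)\ge\alpha\min\{\|x\|^2,\|x\|\},\quad\forall x\in X.\tag{3}$$

At such a point, $\lambda Q$ is positive definite. By Lemma 2.1(i), $(x_0,f(x_0),u_0)$ solves $({\rm P_B})$ whenever $u_0\in G(x_0)$. The condition that governs duality is
$$\operatorname{ind}\mu Q\ge p-1,\quad\forall\mu\in\partial\Sigma.\tag{4}$$

**Theorem 2.1** *Let $x_0$ be a regular point of a continuous map $f$, with $Q$ as in (2). If (4) fails, then*
$$\operatorname{cl\,cone}[S(x_0)-f(x_0)]\cap C_0\ne\emptyset,\tag{5}$$
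*and hence $f(x_0)\notin f_{\rm B}^{**}(x_0)$.*

*Proof* By Remark 2.1, we may assume that $x_0=0$, $f(0)=0$ and $u_0=0$.

There are $\mu\in\partial\Sigma$ and a subspace $E\ne\{0\}$ of codimension at most $p-2$ such that $\mu Q\ge0$ on $E$. For $n\ge p-1$, this is the failure of (4). For $n\le p-2$, let $E$ be any line. Since $\lambda$ is a convex combination of two points of $\partial\Sigma$, one of them can serve as $\mu$.

Fix $0<t<1$, $\nu=t\lambda+(1-t)\mu\in\Sigma^\circ$ and $y\in\ker\nu$. By Lemma 2.1(iii), it suffices to prove that $y\in\operatorname{cl\,cone}S(0)$.

The space $\ker\lambda\cap\ker\mu$ has dimension $p-2$. So there is $T\in\mathcal U$ with $\ker T=E$ and $\lambda T=\nu T=0$. Pick $\xi\in E\setminus\{0\}$ and $w\in\mathcal U$ with $\nu w=0$ and $w(\xi)=y$. As $\nu Q$ is positive definite on $\ker T$, compactness of the unit sphere gives $\beta,M>0$ such that
$$\nu Q(x)\ge2\beta\|x\|^2-M\|Tx\|^2,\quad\forall x\in X.\tag{6}$$
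Fix $\kappa>0$ so small that
$$D=\{d\in Y:\lambda(d)\ge\kappa\|d\|,\ \nu(d)\ge\kappa\|d\|\}$$
is a dilation. For small $s>0$, set
$$u_s=T-sw,\qquad g_s=f-u_s,\qquad z_s=g_s(s^2\xi)=s^3y+O(s^4),$$
$$\Omega_s=\{x\in X:z_s-g_s(x)\in D\}.$$
The set $\Omega_s$ is closed and contains $s^2\xi$. For $x\in\Omega_s$, the vector $d=z_s-g_s(x)\in D$ satisfies
$$f(x)+d=z_s+Tx-sw(x).\tag{7}$$

In the following estimates, the constants are independent of $s$ and of $x\in\Omega_s$. Applying $\lambda$ to (7) and using (3), we obtain
$$\alpha\min\{\|x\|^2,\|x\|\}+\kappa\|d\|=O(s^3+s\|x\|).$$
For small $s$, this excludes $\|x\|\ge1$. It then gives $\|x\|=O(s)$ and $\|d\|=O(s^3+s\|x\|)$. By (2), $\|f(x)\|=O(s\|x\|)$, so (7) yields $\|Tx\|=O(s^3+s\|x\|)$. Now (2) and (6) give, for small $s$,
$$\nu f(x)\ge\beta\|x\|^2-O(s^6+s^2\|x\|^2)\ge-O(s^6).$$
Applying $\nu$ to (7), we get $\kappa\|d\|\le\nu(z_s)-\nu f(x)\le O(s^4)$. Thus $\Omega_s$ is compact and
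$$g_s(x)=s^3y+O(s^4),\quad\forall x\in\Omega_s.\tag{8}$$

Let $x_s$ minimize $\lambda g_s$ on $\Omega_s$. If $g_s(x_s)-g_s(x)\in\operatorname{int}D$ for some $x\in X$, then $x\in\Omega_s$ and $\lambda g_s(x)<\lambda g_s(x_s)$, which is impossible. By Lemma 2.1(i), $g_s(x_s)\in\operatorname{BMin}Z(u_s)\subset S(0)$. Finally, $s^{-3}g_s(x_s)\to y$ by (8). □

To prove that (4) is sufficient for quadratic maps, we need a global argument.

**Lemma 2.2** *Let $g=L+Q$, where $L\in\mathcal U$, $Q$ is homogeneous quadratic and $\lambda Q$ is positive definite for some $\lambda\in\Sigma$. Assume that $g$ takes no value $-te$ with $t>0$. Let $\mu\in\Sigma$ be such that, for each $\varepsilon>0$,*
$$\mu g(x)\ge-\varepsilon\|g(x)\|\quad\text{for all }x\text{ near }0.\tag{9}$$
*Then $\operatorname{ind}\mu Q\le p-2$.*

*Proof* Condition (9) implies that $\mu L=0$. Suppose that $\mu Q$ is negative definite on a subspace $V$ of dimension $p-1$. If $L\xi=0$ for some $\xi\in V\setminus\{0\}$, then $g(s\xi)=s^2Q(\xi)$ violates (9). Hence $L$ maps $V$ isomorphically onto $\ker\mu$.

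Let $P(y)=y-\mu(y)e$ and $v=(L|_V)^{-1}PQ:V\to V$. If $v(\xi)=0$ with $\xi\ne0$, then $Q(\xi)=\mu Q(\xi)e$, whence $\lambda Q(\xi)=\mu Q(\xi)<0$, a contradiction. So $v/\|v\|$ is a smooth even self-map of the unit sphere of $V$.

There is a unit vector $\xi\in V$ with $v(\xi)=r\xi$, $r\ne0$. This is clear if $\dim V=1$. In higher dimensions, if there were no such vector, then $v/\|v\|$ would be homotopic to the identity and would have degree one. But an even map has even degree, because the preimages of a regular value come in pairs.

The point $x=-\xi/r$ satisfies $v(x)=-x$, that is, $Lx+PQ(x)=0$. Therefore $g(x)=\mu Q(x)e$ with $\mu Q(x)<0$, contrary to the assumption. □

**Theorem 2.2** *Let $f$ be the sum of an affine map and a homogeneous quadratic map $Q$, and let $\lambda Q$ be positive definite for some $\lambda\in\Sigma^\circ$.*

(i) *If (4) holds, then $f(x)\in f_{\rm B}^{**}(x)$ for all $x\in X$, so $f$ has the Benson duality property.*

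(ii) *If (4) fails, then $f_{\rm B}^{**}(x)=\emptyset$ for all $x\in X$, so $({\rm D_B})$ has no solution for any $G$.*

*Proof* (i) The set $\Sigma_0=\{\mu\in\Sigma:\operatorname{ind}\mu Q\le p-2\}$ is compact and contains $\lambda$. By (4), it lies in $\Sigma^\circ$. Hence
$$D=\{d\in Y:\mu(d)\ge0,\ \forall\mu\in\Sigma_0\}$$
is a dilation. We claim that
$$Z(u)+D\subset Z(u)+C,\quad\forall u\in\mathcal U.\tag{10}$$

Fix $u$, and put $A=Z(u)+C$ and $H=\ker\lambda$. Since $\lambda(f-u)(x)\to+\infty$ as $\|x\|\to\infty$, the set $A$ is closed and $\lambda$ is bounded below on it. As $e\in\operatorname{int}C$, the function
$$\psi(h)=\min\{t:h+te\in A\},\quad h\in H,$$
is finite, and $A=\{h+te:h\in H,\ t\ge\psi(h)\}$. Also, $\psi$ is Lipschitz, because $A+C=A$ and there is $M>0$ with $k+M\|k\|e\in C$ for all $k\in H$.

Let $\psi$ be differentiable at $h$. Put $\bar y=h+\psi(h)e$, and define $\mu\in Y^*$ by
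$$\mu(k+te)=t-\psi'(h)k,\quad k\in H,\ t\in\mathbb R.$$
Differentiability gives
$$\mu(y-\bar y)\ge-o(\|y-\bar y\|)\quad\text{as }y\to\bar y,\ y\in A.\tag{11}$$
Since $\bar y+C\subset A$, it follows that $\mu\in\Sigma$. Write $\bar y=(f-u)(\bar x)+c$ with $c\in C$, and let
$$g(x)=(f-u)(\bar x+x)-(f-u)(\bar x).$$
Then $g-Q$ is linear and $\bar y+g(X)\subset A$. So (11) gives (9), and the definition of $\psi$ shows that $g$ takes no value $-te$ with $t>0$. By Lemma 2.2, $\mu\in\Sigma_0$.

Now let $k+te\in D$, with $k\in H$. By the preceding paragraph and Rademacher's theorem, $\psi'(h)k\le t$ for almost all $h$. Integrating along lines parallel to $k$, we obtain $\psi(h+k)\le\psi(h)+t$ for almost all $h$, and then for all $h$ by continuity. Thus $A+D\subset A$, which proves (10).

Let $x\in X$. Since $x$ minimizes $\lambda(f-u)$ for $u=f'(x)$, we have $f(x)\in S(x)$. By Lemma 2.1(i), it remains to check that
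$$[S(x)-f(x)]\cap\operatorname{int}D=\emptyset.\tag{12}$$
If this fails, there are $u\in\mathcal U$ and $z\in\operatorname{BMin}Z(u)$ with $z\in(f-u)(x)+\operatorname{int}D$. By (10), $z-te\in Z(u)+C$ for small $t>0$. Then $z\in Z(u)+C_0$, which contradicts $z\in\operatorname{BMin}Z(u)$.

(ii) By Remark 2.1, we may take $x=0$ and $f=Q$. The origin is a regular point, so $\operatorname{cl\,cone}S(0)$ meets $C_0$ by Theorem 2.1. For $r>0$ we have $Z(ru)=r^2Z(u)$, so $S(0)$ is invariant under multiplication by positive numbers. By Lemma 2.1(ii), for every $y\in Y$ the closed cone $\operatorname{cl\,cone}[S(0)-y-C]$ contains $S(0)$, and therefore meets $C_0$. Hence $\operatorname{BMax}S(0)=\emptyset$. □

*Example 2.1* For $C=\mathbb R^2_+$, condition (4) says that neither component of $f$ is convex. Thus
$$f(x_1,x_2)=(2x_1^2-x_2^2,\ 2x_2^2-x_1^2)$$
has the Benson duality property. Here the cone $D$ of the proof is generated by $(2,-1)$ and $(-1,2)$, and it equals $Z(0)$. From (12) and Lemma 2.1(i), we get $(2,-1)\in f_{\rm B}^{**}(0)$. So the property does not imply the inclusion $F_{\rm B}^{**}(x_0)\subset F(x_0)$ that is used for converse duality in [5].

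*Example 2.2* Let $C=\mathbb R^3_+$, $e=(1,1,1)$, $X=\mathbb C^2\cong\mathbb R^4$, $\omega=\exp(2\pi i/3)$, $\tau\ge0$ and
$$f_j(z)=|z_1|^2+|z_2|^2+\tau\operatorname{Re}\big(\omega^j(z_1^2+z_2^2)\big),\quad j=1,2,3.$$
For $\mu\in\Sigma$, the form $\mu f$ has the eigenvalues $1\pm\tau|\zeta|$, each repeated twice, where $\zeta=\sum_j\mu_j\omega^j$. We have $\zeta=0$ at the barycenter of $\Sigma$, and the minimum of $|\zeta|$ on $\partial\Sigma$ is $1/2$. Hence $f$ has the Benson duality property for $\tau>2$, whereas $({\rm D_B})$ has no solution for $\tau\le2$.

## 3 Benson Duality and the Number of Variables

In this section we show that the dimensions in Examples 2.1 and 2.2 are the least possible for smooth coercive maps, and we find the corresponding threshold for every $p$. We write $m=p-1$.

**Definition 3.1**

(i) A map $f:X\to Y$ is *smooth and coercive* if it has a locally Lipschitz derivative and, for some $\lambda\in\Sigma^\circ$,
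$$\liminf_{\|x\|\to\infty}\lambda f(x)/\|x\|>0.\tag{13}$$

(ii) A linear space of real symmetric $n\times n$ matrices is *admissible* if it has dimension $m$ and each nonzero member has at least $m$ negative eigenvalues. The least $n$ for which such a space exists is denoted by $N(p)$.

The number $N(p)$ is finite by Theorem 3.2 below. By adding zero rows and columns, we obtain admissible spaces for all $n\ge N(p)$.

**Lemma 3.1** *The set of regular points of a smooth and coercive map is not a Lebesgue null set.*

*Proof* Put $\varphi=\lambda f$. By (13), there is an open ball $B$ around the origin such that, for $a\in B$, the function $\varphi-\langle a,\cdot\rangle$ grows at least linearly and so attains its minimum. Each minimizer is a subgradient at $a$ of the scalar conjugate $\varphi^*$, which is finite and convex on $B$. Hence the minimizer $x_a$ is unique for almost all $a\in B$.

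Let $R$ be the set of points at which $f'$ is not differentiable or $\nabla^2\varphi$ is singular. By Rademacher's theorem and the area formula [19], $\nabla\varphi(R)$ is a null set. Since $\nabla\varphi(x_a)=a$, we have $x_a\notin R$ for almost all $a\in B$.

At such a point $x_a$, the expansion (2) holds and $\nabla^2\varphi(x_a)$ is positive definite. For a suitable $\alpha$, inequality (3) holds for small $\|x\|$ by (2), for large $\|x\|$ by the linear growth, and in between by uniqueness and compactness. So $x_a$ is regular. The image of the set of regular points under the locally Lipschitz map $\nabla\varphi$ thus contains almost all of $B$, and the assertion follows. □

**Theorem 3.1** *A smooth and coercive map $f:\mathbb R^n\to\mathbb R^p$ with the Benson duality property exists if and only if $n\ge N(p)$. More precisely:*

(i) *Let $n<N(p)$ and let $f$ be smooth and coercive. There is a non-null set of points $x_0$ such that, whenever $f'(x_0)\in G(x_0)$, the triplet $(x_0,f(x_0),f'(x_0))$ solves $({\rm P_B})$ but the associated triplet does not solve $({\rm D_B})$. If $f$ is of class $C^2$ and $\lambda f$ is strongly convex for some $\lambda\in\Sigma^\circ$, this holds at every $x_0\in X$.*

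(ii) *If $n\ge N(p)$, then some smooth and coercive quadratic map has the Benson duality property.*

*Proof* Let $e^\perp=\{\sigma\in Y^*:\sigma(e)=0\}$, a space of dimension $m$.

(i) Suppose that (4) holds at a regular point, with $Q$ and $\lambda$ as in Definition 2.2. For each $\sigma\in e^\perp\setminus\{0\}$, there is $r>0$ with $\mu=\lambda+r\sigma\in\partial\Sigma$. Since $r\sigma Q=\mu Q-\lambda Q\le\mu Q$, we have $\operatorname{ind}\sigma Q\ge m$. So the matrices of the forms $\sigma Q$, $\sigma\in e^\perp$, make up an admissible space, which contradicts $n<N(p)$.

By Theorem 2.1, condition (1) therefore fails at every regular point. The first assertion follows from Lemma 3.1. Under the assumptions of the second assertion, every point is regular.

(ii) Fix $\lambda\in\Sigma^\circ$ and a linear isomorphism $\sigma\mapsto A_\sigma$ of $e^\perp$ onto an admissible space. As $Y^*=\mathbb R\lambda\oplus e^\perp$, for $\varepsilon>0$ we can define $Q$ by
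$$\lambda Q(x)=\varepsilon\|x\|^2,\qquad\sigma Q(x)=\langle A_\sigma x,x\rangle,\quad\sigma\in e^\perp.$$
For $\mu\in\partial\Sigma$, the matrix of $\mu Q$ is $\varepsilon I+A_{\mu-\lambda}$. The $m$th smallest eigenvalue of $A_{\mu-\lambda}$ is a negative continuous function on the compact set $\partial\Sigma$. Hence (4) holds for small $\varepsilon$, and Theorem 2.2(i) applies. □

The next examples show that neither coercivity nor single-valuedness can be omitted.

*Example 3.1* Let $n=1$, $C=\mathbb R^2_+$, $e=(1,1)$, $\lambda(y)=(y_1+y_2)/2$ and $f(x)=(x^2\sin x)(1,-1)$. Write $u(x)=ax(1,-1)+bxe$.

If $b\ne0$, the equation $x\sin x=a$ has solutions with $bx$ arbitrarily large. So $Z(u)$ contains $-te$ for arbitrarily large $t$, and $\operatorname{BMin}Z(u)=\emptyset$. If $b=0$, then $\operatorname{BMin}Z(u)=Z(u)\subset\ker\lambda$.

Hence $f(x)\in S(x)\subset\ker\lambda$ for all $x$. By Lemma 2.1(i), $f$ has the Benson duality property, although $n<N(2)=2$.

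*Example 3.2* For arbitrary $n$, $p$ and $\lambda\in\Sigma^\circ$, let $F(x)=\{y:\lambda(y)\ge\|x\|^2\}$. Each $Z(u)$ is a closed half-space, and $\operatorname{BMin}Z(u)$ is its boundary. It follows that $\lambda\le\|x_0\|^2$ on $S(x_0)$. For a solution of $({\rm P_B})$, we have $y_0\in F(x_0)\cap S(x_0)$. So $y_0$ maximizes $\lambda$ on $S(x_0)$, and (1) holds.

To estimate $N(p)$, we use the following published facts.

(A) Write $k=2^{c+4d}k'$, with $k'$ odd and $0\le c\le3$, and let $\rho(k)=2^c+8d$. A space of real symmetric $2k\times2k$ matrices whose nonzero members are nonsingular has dimension at most $\rho(k)+1$ [16].

(B) Let $r=\lfloor(m-1)/2\rfloor$, and let $\eta$ be the complexified tautological line bundle on $\mathbb{RP}^{m-1}$. Then the complex K-theory ring of this space is $\mathbb Z[\eta]/(\eta^2-1,\ 2^r(\eta-1))$ [15].

(C) For a compact Hausdorff space $B$, one has $K(B\times\mathbb{CP}^{n-1})=K(B)[z]/(z^n)$, where $1+z$ is the class of the tautological line bundle. If a direct sum of complex line bundles $\gamma_j$ on $B$ has a nowhere vanishing section, then $\prod_j(1-\gamma_j^{-1})=0$ in $K(B)$ [20].

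(D) For $1\le q\le n$, the dual Jacobi–Trudi identity and the hook-content formula for the $q\times q$ square [21, Sect. I.3] give
$$\Delta:=\det\left[\binom n{q-i+j}\right]_{i,j=1}^q=\prod_{j=1}^q\binom{n+j-1}q\Big/\binom{q+j-1}q.$$

**Lemma 3.2** *Let $1\le q\le n$, and let $W$ be an $m$-dimensional space of real $n\times n$ matrices whose nonzero members have kernels of dimension less than $q$. Then*
$$m/2\le q^2+q\log_2(2n).$$

*Proof* Consider the space $\mathbb P(W)\times(\mathbb{CP}^{n-1})^q$, with points $([A],\ell_1,\dots,\ell_q)$. We also write $\ell_i$ for the corresponding tautological bundles. The maps $A\otimes v\mapsto Av$, $v\in\ell_i$, and the orthogonal projections $\ell_i\to\ell_j$, $i<j$, define a section of
$$\bigoplus_i\operatorname{Hom}(\eta\otimes\ell_i,\mathbb C^n)\ \oplus\ \bigoplus_{i<j}\operatorname{Hom}(\ell_i,\ell_j).$$
A zero of this section would give $q$ mutually orthogonal lines in the complexified kernel of $A$. So the section vanishes nowhere, and (C) yields
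$$\prod_i(1-\eta\ell_i)^n\prod_{i<j}(1-\ell_i\ell_j^{-1})=0.\tag{14}$$

By (B), $\eta\mapsto-1$ defines a ring homomorphism $K(\mathbb P(W))\to\mathbb Z/2^{r+1}$. We apply it to (14), put $\ell_i=1+z_i$ and multiply by the unit $\prod_{i<j}\ell_j$. It follows that
$$\prod_i(2+z_i)^n\prod_{i<j}(z_j-z_i)=\det\big[z_i^{j-1}(2+z_i)^n\big]_{i,j=1}^q$$
vanishes in $(\mathbb Z/2^{r+1})[z_1,\dots,z_q]/(z_1^n,\dots,z_q^n)$. The coefficient of $\prod_iz_i^{n-q+i-1}$ in this polynomial is
$$\det\left[2^{q-i+j}\binom n{q-i+j}\right]_{i,j=1}^q=2^{q^2}\Delta.$$
Hence $2^{r+1}$ divides $2^{q^2}\Delta$.

By Legendre's formula, a power of $2$ that divides a nonzero binomial coefficient $\binom aq$ is at most $a$. So (D) shows that $\Delta>0$ and that the exponent of $2$ in $\Delta$ is at most $q\log_2(2n)$. Since $r+1\ge m/2$, the lemma follows. □

**Theorem 3.2** *Let $p\ge2$ and $m=p-1$.*

(i) *We have $N(p)\ge2m$, with equality if and only if $p\in\{2,3,5,9\}$.*

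(ii) *We have*
$$\sqrt{m/2}-\tfrac12\log_2m-\tfrac52\ \le\ N(p)-2m\ <\ 2\sqrt m.\tag{15}$$
*In particular, $N(p)=2p+\Theta(\sqrt p)$ as $p\to\infty$.*

*Proof* For any real matrix $B$, the number of negative eigenvalues of
$$\begin{bmatrix}0&B\\B^{\mathsf T}&0\end{bmatrix}\tag{16}$$
is the rank of $B$.

(i) An admissible space contains $-A$ together with $A$. So its nonzero members have at least $m$ eigenvalues of each sign, and hence rank at least $2m$. Thus $N(p)\ge2m$.

If equality holds, these members are nonsingular, and (A) gives $m\le\rho(m)+1$. Let $2^b$ be the largest power of $2$ dividing $m$. For $b\ge4$, we would have $\rho(m)+1\le2b+3<2^b\le m$. So $b\le3$, and $m\le2^b+1$ forces $m=2^b$.

Conversely, let $m\in\{1,2,4,8\}$. In (16), let $B$ range over the left multiplications in the algebra of real numbers, complex numbers, quaternions or octonions, respectively. This gives an admissible space with $n=2m$.

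(ii) Put $k=\lceil\sqrt m\rceil$ and $a=m-1+k$. The real $a\times a$ matrices of rank at most $m-1$ form an algebraic cone of codimension $k^2\ge m$. A generic $m$-dimensional subspace meets this cone only at zero. Letting $B$ in (16) range over such a subspace, we get $N(p)\le2a<2m+2\sqrt m$.

For the lower bound, apply Lemma 3.2 to an admissible space with $n=N(p)\le4m$ and $q=n-2m+1$. This gives
$$m/2\le\big(q+\tfrac12\log_2(8m)\big)^2,$$
which is the left inequality in (15). □

*Remark 3.1* Restricting both factors of the quaternion product to a three-dimensional subspace gives a three-dimensional space of $4\times3$ matrices whose nonzero members have rank $3$. The octonions similarly give a seven-dimensional space of $8\times7$ matrices whose nonzero members have rank $7$. By (16) and Theorem 3.2(i), $N(4)=7$ and $N(8)=15$. Thus, for $p=2,3,4,5,8,9$, the threshold in Theorem 3.1 is $2,4,7,8,15,16$, respectively.
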